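# Learning to Schedule Queues: The Cost Is Set by the Second Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheduling of several queues whose arrival and service rates are unknown, when service rates can be learned only by serving jobs. The *transient cost of learning* is the largest excess, over all horizons, of the learner's time-averaged queue length over that of the best informed policy. The best known bound for general systems is $\tilde O(1/\varepsilon)$, where $\varepsilon$ is the slack of the tightest capacity constraint. This is as large as the queues themselves. We give an algorithm without tuning parameters whose cost, for almost every vector of service rates, is $O(\log^4(1/\varepsilon)/\gamma)$, where $\gamma$ is the slack of the *second* tightest constraint. The cost is therefore polylogarithmic along almost every direction into heavy traffic. A lower bound shows that the factor $1/\gamma$ cannot be removed in general.

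## 1 Introduction

Queueing bandits model service systems that must learn their own capabilities while operating [2, 3]. In each round, a scheduler assigns servers to waiting jobs and observes which services succeed. Unlike in a standard bandit problem, a mistake has lasting effects, because the unserved job stays in the system. These effects are strongest in heavy traffic, where the slack $\varepsilon$ between demand and capacity is small and even an informed scheduler holds about $1/\varepsilon$ jobs.

We ask whether learning must add another term of this order on a fixed system. Consider two queues, each with its own server, where the second server can also help the first queue. Three regimes arise:

- **Overload.** No policy is stable.
- **One bottleneck.** The two servers together are almost saturated, but work can easily be moved between them.
- **Two bottlenecks.** The second server is also almost saturated by its own queue, so work can be moved only slowly.

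Existing guarantees give the same bound in the last two regimes. We show that their costs differ exponentially, and we identify the quantity that interpolates between them.

### 1.1 Related Work

Freund, Lykouris and Weng [2] introduced the transient cost of learning in queueing (TCLQ). They proved that MaxWeight [8] with upper confidence bounds has cost $\tilde O(1/\varepsilon)$, improving on the $\tilde O(1/\varepsilon^3)$ implied by [6]. Their matching lower bound is a worst-case result, and uses servers whose rates differ by $O(\varepsilon)$.

Instance-dependent results are known when the benchmark is simple. Krishnasamy et al. [3] obtain polylogarithmic queue regret when one matching gives every queue its best server, so that the optimal policy always uses that matching. Stahlbuhk et al. [4] treat a single queue. The benchmark of [5] is the $c\mu$ rule, which need not even be stable in parallel-server systems. Context-dependent service rates are studied in [7]. To our knowledge, no $o(1/\varepsilon)$ bound against the optimal policy was known for general scheduling constraints.

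With known rates, the case of one bottleneck is called *complete resource pooling*. There, MaxWeight asymptotically minimizes a weighted sum of queue lengths, the workload [9], with logarithmic error in steady state [10]. Minimizing the number of jobs also requires storing this workload in the cheapest queue. Bell and Williams [11] do so with logarithmic safety stocks, and Meyn [12] obtains a logarithmic gap in average cost. Both use knowledge of the bottleneck. See [13] for MaxWeight with flattened weights and [14] for recent work on heavy-traffic optimal scheduling. Liu, Tan and Xu [15] prove finite-time minimax bounds, and note how little is known about finite-time optimal policies even with known rates.

Our starting point is the work of Ben Yahmed et al. [1] on bandits with minimum aggregated revenue constraints. If their arms are read as queues, their contexts as servers and their revenue thresholds as arrival rates, their constraints become the stability conditions of a parallel-server system. We use three of their ideas.

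1. A gap can be attached to the set of saturated constraints. An optimistic learner then makes a structurally wrong decision only when its confidence radius is large, and such decisions are paid for by a sum of *squared* radii (see also [16]).
2. A pessimistic linear program can certify a feasibility margin.
3. The free exploration provided by the constraints [17] reaches only the actions that carry load.

### 1.2 Challenges and Contributions

The benchmark in [1] solves a linear program. Ours solves a finite-horizon control problem in several dimensions, and it can influence the variance of the queues as well as their drift. Knowing the saturated constraint is also not enough to act well. The scheduler must keep safety stocks so that the bottleneck does not starve, and their correct size depends on the unknown margin $\gamma$. Our contributions are as follows.

1. We show that the regret of any policy is controlled, at every horizon, by the excess of its queue length over a one-dimensional reflected walk (Proposition 1).
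2. We introduce **Capped MaxWeight (CMW)**, which schedules optimistically and sizes its safety stocks pessimistically. Its cost is $O(\log^4(1/\varepsilon)/\gamma)$ (Theorem 1).
3. We exhibit a fixed two-server system on which every policy has cost $\Omega(1/\gamma)$ (Theorem 2).

The proofs also use two established techniques. One is comparison with a diffusion through its generator [19], here with a perturbed test function [20]. The other is the attraction of queue lengths to Lagrange multipliers [18].

## 2 Problem Statement

**Notations.** We write $\|\cdot\|$ for the $\ell_1$ norm, $x_+=\max(x,0)$, and $1/0=\infty$. Vector inequalities are coordinatewise. The symbol $\mathbb E_t$ denotes expectation given the past and the decision of round $t$. For a sequence $(a_t)$, let
$$\mathsf{Lin}_t[a]=\max_{1\le s\le t}\sum_{r=s}^{t-1}a_r .$$
Thus $\mathsf{Lin}_1[a]=0$ and $\mathsf{Lin}_{t+1}[a]=(\mathsf{Lin}_t[a]+a_t)_+$.

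### 2.1 Setting

We use the multi-queue model of [2]. There are $N\ge2$ queues and $K$ activities. Activity $k$ serves queue $i(k)$ and succeeds with probability $\mu_k\in(0,1)$. Every queue has an activity, so $N\le K$.

The set of schedules $\Sigma\subseteq\{0,1\}^K$ contains all single activities and is closed under dropping activities. This covers parallel servers, input-queued switches and wireless interference constraints. A schedule is *admissible* if, for each queue, it uses at most as many activities as there are jobs.

The arrival vectors $A_t\in\{0,1\}^N$ are i.i.d. with mean $\lambda$. The outcomes $S_{t,k}\sim\mathrm{Bernoulli}(\mu_k)$ are independent of each other and of the arrivals.

> **Protocol.** Start from $Q_1=0$. In each round $t$:
> 1. Choose an admissible $\sigma_t\in\Sigma$, based on the past.
> 2. Observe $A_t$ and the outcomes of the chosen activities.
> 3. Set $Q_{t+1,i}=Q_{t,i}+A_{t,i}-\sum_{k:\,i(k)=i}\sigma_{t,k}S_{t,k}$.

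Let $M_{ik}=\mu_k\mathbf 1\{i(k)=i\}$ and $\zeta_t=Q_{t+1}-Q_t$. Then $\mathbb E_t\zeta_t=\lambda-M\sigma_t$ and $\|\zeta_t\|\le 2K$.

**Planning Problem.** The capacity region is the polyhedron
$$\Lambda=\{z\in\mathbb R^N:\ z\le Mx\text{ for some }x\in\operatorname{conv}\Sigma\}.$$
For a price vector $u\ge0$, define the capacity $h(u)=\max_{\sigma\in\Sigma}u\cdot M\sigma$ and the slack $g(u)=h(u)-u\cdot\lambda$. Let $\mathcal U=\{u\ge0:\|u\|_\infty=1\}$.

Since $\Lambda$ contains no line, it has $m\ge N$ facets. Number their outer normals $y^1,\dots,y^m\in\mathcal U$ so that $g(y^1)\le\dots\le g(y^m)$.

**Definition 1 (Bottlenecks).** The bottleneck is $y=y^1$. The first and second slacks are $\varepsilon=g(y^1)$ and $\gamma=g(y^2)$.

We have $\varepsilon\le\gamma\le K$. For $\lambda\in\Lambda$, the largest amount that can be added to every arrival rate without leaving $\Lambda$ lies in $[\varepsilon/N,\varepsilon]$. So $\varepsilon$ is the usual traffic slackness, up to a factor $N$.

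**Learning Problem.** The learner knows $\Sigma$ and $i(\cdot)$, but not $\lambda$, $\mu$ or the horizon.

**Definition 2 (Regret and Transient Cost [2]).** With $\bar Q_T(\pi)=\frac1T\sum_{t\le T}\mathbb E^\pi\|Q_t\|$, let
$$\mathcal R_T(\pi)=\bar Q_T(\pi)-\inf_{\pi'}\bar Q_T(\pi'),\qquad \mathrm{TCLQ}(\pi)=\sup_{T\ge1}\mathcal R_T(\pi).$$
The infimum is over all non-anticipating policies, which may know the distributions and $T$.

### 2.2 Assumptions

**Assumption 1 (Feasibility).** We have $\lambda\in\Lambda$, $\gamma>0$, and $\min_i\lambda_i\ge\lambda_0$ for some $\lambda_0>0$.

Critical load, $\varepsilon=0$, is allowed. For $u\ge0$, let $v_u(\sigma)=\sum_k\sigma_ku_{i(k)}^2\mu_k(1-\mu_k)$. This is the variance of the service provided by $\sigma$, valued at prices $u$.

**Assumption 2 (Non-degeneracy).** For every facet normal $u$, there is $b\in\mathbb R^N$ such that $v_u(\sigma)=b\cdot M\sigma$ whenever $u\cdot M\sigma=h(u)$.

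This assumption does not involve $\lambda$, and it almost always holds.

**Lemma 1.** For any $\Sigma$ and $i(\cdot)$, Assumption 2 holds for Lebesgue-almost every $\mu$. It holds for every $\mu$ if each queue has exactly one activity, as in an input-queued switch.

**Constants.** The positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $(\Sigma,i(\cdot),\mu,\lambda_0)$. They do not depend on $T$, $\varepsilon$ or $\gamma$. They may depend on $y$, since there are finitely many facets.

## 3 Oracle Behavior and Optimality Characterization

**Tracking the Saturated Constraint.** The *waste* of a schedule is $\delta(\sigma)=h(y)-y\cdot M\sigma\in[0,K]$. A schedule is *efficient* if its waste is zero. Let $\Delta$ be the smallest nonzero waste.

The constant $\Delta$ separates efficient schedules from the others. The difference $\gamma-\varepsilon$ plays the same role for prices.

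**Lemma 2 (Price Gap).** For every $u\in\mathcal U$, we have $g(u)\ge\varepsilon+(\gamma-\varepsilon)\|u-y\|_\infty$.

**Optimality Characterization.** Let $W_t=y\cdot Q_t$ be the workload, and write $\delta_t=\delta(\sigma_t)$. Then
$$W_{t+1}=W_t+\xi_t+\delta_t,\qquad \xi_t:=y\cdot\zeta_t-\delta_t,\qquad \mathbb E_t\xi_t=-\varepsilon,\qquad|\xi_t|\le2K. \tag{1}$$

**Definition 3 (Excess).** Let $X_t=\mathsf{Lin}_t[\xi]$. The excess of a policy is $D_t=\|Q_t\|-X_t$.

By (1), $\|Q_t\|\ge W_t\ge X_t$, so $D_t\ge0$. The law of $X_t$ still depends on the policy, through the variance of $\xi_t$. The next result shows that no policy can profit much from this dependence.

**Proposition 1.** Under Assumptions 1 and 2, for every policy $\pi$ and every $T$,
$$\mathcal R_T(\pi)\le C+\frac{3}{2T}\sum_{t\le T}\mathbb E^\pi D_t .$$

Lemmas 1 and 2 and Proposition 1 are proved in Appendix B.

## 4 Algorithm

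**Confidence Set.** Epoch $j\ge1$ consists of the rounds $2^j\le t<2^{j+1}$. In round 1 there is nothing to serve. Let $n_k(t)$ be the number of uses of activity $k$ before round $t$. Let $\hat\mu_k(t)$ and $\hat\lambda(t)$ be the empirical means, with $\hat\mu_k(t)=0$ if $n_k(t)=0$. In epoch $j$, the confidence radius is
$$r_k(t)=\min\big\{1,\ 2\sqrt{j/n_k(t)}\big\}.$$

At $t=2^j$, the learner forms the pessimistic slack
$$g_j^-(u)=\max_{\sigma\in\Sigma}\sum_k\sigma_ku_{i(k)}\big(\hat\mu_k(t)-r_k(t)\big)-\sum_iu_i\Big(\hat\lambda_i(t)+2\sqrt{j/(t-1)}\Big).$$
Writing $[\cdot]_0^1$ for clipping to $[0,1]$, it then computes
$$\hat\varepsilon_j=\Big[\min_{u\in\mathcal U}g_j^-(u)\Big]_0^1,\qquad \ell_j=\min\{j,\ 1+\log_2(1/\hat\varepsilon_j)\},$$
$$\hat\gamma_j=\Big[\min_{u,u'\in\mathcal U,\ \|u-u'\|_\infty\ge1/\ell_j}\ \max\{g_j^-(u),g_j^-(u')\}\Big]_0^1,\qquad \theta_j=\min\{2^{j/2},\ \ell_j^2/\hat\gamma_j\}.$$
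The estimate $\hat\gamma_j$ tests whether two well-separated prices can both be nearly saturated. Computing it takes $O(N^3)$ linear programs and does not require listing the facets. Note that $\theta_j\ge1$.

> **CMW: Capped MaxWeight.** In round $t$ of epoch $j$:
> 1. Set the cap $\vartheta_t=\theta_j+\frac{\hat\varepsilon_j^2}{8K^3}\ln(1+\|Q_t\|)$ and the prices $u_{t,i}=\min\{1,Q_{t,i}/\vartheta_t\}$.
> 2. If some activity $k$ has $n_k(t)<j^4$ and a nonempty queue, schedule one such activity alone. This is an *exploration round*.
> 3. Otherwise, choose an admissible $\sigma$ that maximizes $\sum_k\sigma_ku_{t,i(k)}\big(\hat\mu_k(t)+r_k(t)\big)$.

The logarithmic term in the cap serves only to guarantee stability under moderate load.

Define the radius of round $t$ by $\rho_t=K$ in exploration rounds, and $\rho_t=2\sum_k\sigma_{t,k}r_k(t)$ otherwise. The following properties are proved in Appendix C.

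**Proposition 2 (Confidence Set).**

(i) On every trajectory, $\sum_{t<2^{j+1}}\rho_t^2\lesssim j^4$ and $\sum_{t<2^{j+1}}\rho_t\lesssim j^22^{j/2}$.

(ii) Suppose all estimates used in epoch $j$ are within their radii. Then every round of that epoch satisfies
$$h(u_t)-u_t\cdot M\sigma_t\le\rho_t+K^2/\vartheta_t .$$
Moreover $\hat\varepsilon_j\le\varepsilon$, and $\hat\gamma_j\le\gamma$ provided $\ell_j\ge1/\|y^1-y^2\|_\infty$.

## 5 Main Results

### 5.1 Algorithm Guarantees

Appendix D outlines the proof of the upper bound, and Appendix E gives it in full.

**Theorem 1 (Upper Bound for CMW).** Under Assumptions 1 and 2, for every $T\ge1$,
$$\mathcal R_T(\mathrm{CMW})\le\frac C\gamma\,\ln^4\big(e+\min\{T,1/\varepsilon\}\big).$$
In particular, $\mathrm{TCLQ}(\mathrm{CMW})\le C\gamma^{-1}\ln^4(e+1/\varepsilon)$.

**Discussion.** Since $\gamma\ge\varepsilon$, the dependence on $\varepsilon$ is never worse than in [2], up to logarithms. It is typically far better.

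Let $\lambda=(1-\alpha)\lambda^\star$ with $\alpha\downarrow0$, where $\lambda^\star$ has positive coordinates and lies on exactly one facet. This covers almost every direction into heavy traffic. Then $\varepsilon$ is proportional to $\alpha$, while $\gamma$ stays bounded below. The cost falls from $\tilde O(1/\varepsilon)$ to $O(\log^4(1/\varepsilon))$. At $\alpha=0$, where the queues grow without bound, the regret is still only $O(\log^4T)$.

The constant must depend on $\mu$, because of the worst-case lower bound of [2].

### 5.2 Lower Bound

Consider the following system, in which activities 2 and 3 share a server and cannot be scheduled together.

| Activity | Server | Queue | Rate |
|---|---|---|---|
| 1 | first | 1 | $1/4$ |
| 2 | second | 2 | $1/4$ |
| 3 | second | 1 | $1/2$ |

The two queues have independent arrivals, with $\lambda_1=\frac14+2(\gamma-\varepsilon)$ and $\lambda_2=\frac14-\gamma$. The facet normals are $(\frac12,1)$, $(0,1)$ and $(1,0)$. Their slacks are $\varepsilon$, $\gamma$ and $\frac12-2(\gamma-\varepsilon)$. For each normal, the vectors $M\sigma$ of the maximizing schedules are linearly independent, so Assumption 2 holds.

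**Theorem 2 (Lower Bound).** There are absolute constants $c,\gamma_0>0$ such that, whenever $0\le\varepsilon\le\gamma\le\gamma_0$ and $\gamma>0$, every policy on this system has $\mathrm{TCLQ}\ge c/\gamma$.

**Discussion.** The two theorems determine the best achievable cost on this system up to a factor $\log^4(1/\varepsilon)$.

The proof, in Appendix F, rests on a conflict between horizons. Near the end of a horizon, it pays to empty queue 1 with the fast activity. Keeping that queue short, however, starves the first server and hurts longer horizons. The lower bound therefore applies even to a policy that knows the rates but not $T$. On this system, knowing the rates improves on our guarantee by at most a polylogarithmic factor.

## 6 Limitations and Future Work

We have not tracked the dependence of $C$ on the system, and it can be large. We do not know the optimal power of the logarithm. Theorem 2 concerns one system, and other systems may admit a cost below $1/\gamma$. It also leaves open whether a learner that knows $T$ must pay $1/\gamma$. Our results do not cover the null set of service rates that violate Assumption 2, or networks in which served jobs join other queues.

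## Conclusion

The tightest capacity constraint determines how long the queues are. For almost all service rates, the additional cost of scheduling without knowing the rates or the horizon is controlled, up to logarithms, by the second tightest constraint. With a single bottleneck, this cost is polylogarithmic at every horizon.

# Appendices

## A Useful Inequalities

Besides the inequalities of Hoeffding, Azuma and Doob, we need two tools.

**Fact 1 (Hoffman [21]).** For every matrix $H$ there is a constant $C_H$ with the following property. If $\{x:Hx\le a\}$ is nonempty, then every point $\bar x$ is within distance $C_H\|(H\bar x-a)_+\|$ of this set.

**Lemma 3.** If $|a_t|\le B$ and $\mathbb E_ta_t=-\alpha\le0$ for all $t$, then $\mathbb E\,\mathsf{Lin}_t[a]\le4\min\{B\sqrt t,\ B^2/\alpha\}$.

*Proof.* Let $Z_t=\mathsf{Lin}_t[a]$. It is at most twice the largest absolute partial sum of the martingale differences $a_r+\alpha$. Doob's inequality gives the first bound.

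For the second, let $\kappa=\alpha/(2B^2)$ and $f(x)=e^{\kappa x}-\kappa x$. We have $f(x_+)\le f(x)$ and $\mathbb E_te^{\kappa a_t}\le1-\kappa\alpha+\kappa^2B^2=1-\kappa\alpha/2$. Hence
$$\mathbb E_tf(Z_{t+1})\le(1-\kappa\alpha/2)f(Z_t)+\kappa\alpha .$$
By induction, $\mathbb Ef(Z_t)\le2$. Since $f(x)\ge\kappa x$, the bound follows. ∎

In particular, under every policy,
$$\mathbb EX_t\lesssim\min\{\sqrt t,1/\varepsilon\}. \tag{2}$$

## B Oracle Behavior

### B.1 Proof of Lemma 1

If queue $i$ has the single activity $k$, take $b_i=u_i^2(1-\mu_k)$. This proves the second claim.

For the first, fix a nonempty set $I$ of queues, with activity set $\mathcal K_I$. Fix also a subspace $E\subseteq\mathbb R^{\mathcal K_I}$ spanned by differences of 0/1 vectors. Consider the smooth map
$$\Psi:E^\perp\times(0,\infty)^I\to\mathbb R^{\mathcal K_I},\qquad\Psi(a,u)_k=a_k/u_{i(k)} .$$
There are finitely many pairs $(I,E)$. By Sard's theorem, for almost every $\mu$, the restriction $\mu|_{\mathcal K_I}$ is a regular value of $\Psi$ for every pair. Fix such a $\mu$.

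Given a facet normal $u$, let $I$ be its support. Let $E$ be spanned by the differences of its maximizing schedules, restricted to $\mathcal K_I$. The vector $a_k=u_{i(k)}\mu_k$ lies in $E^\perp$, and $\Psi(a,u)=\mu|_{\mathcal K_I}$. So the differential
$$(a',u')\mapsto\big((a'_k-\mu_ku'_{i(k)})/u_{i(k)}\big)_k$$
is onto. We can therefore write $u_{i(k)}^2\mu_k(1-\mu_k)=a'_k+\mu_kb_{i(k)}$ on $\mathcal K_I$, with $a'\in E^\perp$ and $b$ supported on $I$.

It follows that $v_u(\sigma)-b\cdot M\sigma$ is constant over the maximizing schedules. Since $u\cdot M\sigma=h(u)>0$ for these schedules, adding a multiple of $u$ to $b$ makes the constant zero. ∎

### B.2 Proof of Lemma 2

We have $h(u)=\max_{z\in\Lambda}u\cdot z$. Linear programming duality gives $a_1,\dots,a_m\ge0$ with $u=\sum_na_ny^n$ and $h(u)=\sum_na_nh(y^n)$. Put $a=\sum_{n\ge2}a_n$. Since $\|u\|_\infty=1$, we have $a_1\le1\le a_1+a$. Therefore
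$$g(u)=\sum_na_ng(y^n)\ge\varepsilon(a_1+a)+(\gamma-\varepsilon)a\ge\varepsilon+(\gamma-\varepsilon)a .$$
Finally, $u-y=\sum_{n\ge2}a_ny^n-(1-a_1)y$ is a difference of two vectors in $[0,a]^N$. So $\|u-y\|_\infty\le a$. ∎

### B.3 Proof of Proposition 1

Let $\varepsilon_0$ be a small constant, chosen below. If $\varepsilon>\varepsilon_0$, the claim follows from (2) and $\mathcal R_T\le\bar Q_T$.

For $\varepsilon\le\varepsilon_0$, we find a number $\mathsf V$, independent of the policy, such that every policy satisfies
$$\Big|\sum_{t\le T}\mathbb EX_t-\mathsf V\Big|\le CT+\frac12\sum_{t\le T}\mathbb ED_t . \tag{3}$$
This suffices. Since $\|Q_t\|=X_t+D_t$ and $D_t\ge0$, it gives $T\bar Q_T(\pi')\ge\mathsf V-CT$ for every $\pi'$. It also gives $T\bar Q_T(\pi)\le\mathsf V+CT+\frac32\sum_t\mathbb E^\pi D_t$.

**Step 1: the variance.** Let $b$ be given by Assumption 2 for $y$, and put $\nu^2=\operatorname{Var}(y\cdot A_1)+b\cdot\lambda$. Nonzero wastes are at least $\Delta$, so $v_y(\sigma)=b\cdot M\sigma+O(\delta(\sigma))$ for all $\sigma$. Hence
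$$\operatorname{Var}_t\xi_t=\nu^2-b\cdot\mathbb E_t\zeta_t+O(\delta_t). \tag{4}$$

Efficient schedules have $v_y(\sigma)\ge c$, so $b\cdot M\sigma\ge c-C\delta(\sigma)$ for all $\sigma$. Because activities can be dropped, there is a random schedule with $\mathbb EM\sigma=\lambda$. Its mean waste is $\varepsilon$. Thus $b\cdot\lambda\ge c-C\varepsilon$, and $\nu^2$ is bounded above and below by positive constants when $\varepsilon_0$ is small.

**Step 2: a test function.** Let $\mathsf T_x$ be the time at which a Brownian motion with drift $\varepsilon$ and variance $\nu^2$, started at zero, first reaches $x\ge0$. With $\Phi$ the standard normal distribution function, the classical first-passage formula is
$$G(\tau,x):=\mathbb P(\mathsf T_x>\tau)=\Phi\Big(\frac{x-\varepsilon\tau}{\nu\sqrt\tau}\Big)-e^{2\varepsilon x/\nu^2}\Phi\Big(\frac{-x-\varepsilon\tau}{\nu\sqrt\tau}\Big).$$
This function is nondecreasing in $x$. Differentiating gives $G_\tau=\frac{\nu^2}2G_{xx}-\varepsilon G_x$ and $0\le G_x\le2/(\nu\sqrt{2\pi\tau})$. Define
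$$U(\tau,x)=\int_0^\tau G(r,x)\,dr,\qquad P=U_x,\qquad V(\tau,x)=\frac{\nu^2}2\int_0^\tau P(r,0)\,dr+\int_0^xU(\tau,x')\,dx'.$$
Then $V_x=U$, $V_{xx}=P$ and $U(\tau,0)=0$. Integrating the equation for $G$, first in $\tau$ and then in $x$, yields
$$G-1=\tfrac{\nu^2}2P_x-\varepsilon P,\qquad V_\tau=x+\tfrac{\nu^2}2P-\varepsilon U. \tag{5}$$
Derivatives at $x=0$ are one-sided.

The bound on $G_x$ gives $0\le P\lesssim\sqrt\tau$. When $\varepsilon>0$, we have $U=\mathbb E\min(\tau,\mathsf T_x)$ and $\mathbb E[\mathsf T_{x'}-\mathsf T_x]=(x'-x)/\varepsilon$. So $\varepsilon P\le1$ in all cases. Using (5), its derivatives, and $P_\tau=G_x$, we obtain for $\tau\ge1$
$$|P_x|+|V_{\tau x}|+|V_{\tau\tau}|\lesssim1,\qquad|P_{xx}|+|P_\tau|\lesssim\tau^{-1/2}+\varepsilon. \tag{6}$$

**Step 3: one round.** Fix a large integer $n$. Let $\tau_t=n+T+1-t$, and let $\bar P$ be the supremum of $P$ over $\tau\le\tau_1$. Then $\bar P\lesssim\min\{\sqrt{T+n},1/\varepsilon\}$.

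Write $X_{t+1}=X_t+\xi_t+\iota_t$, with $0\le\iota_t\le2K$. If $\iota_t>0$, then $X_t\le2K$, and so $U(\tau_t,X_t)\lesssim\bar P$. Put $V_t=V(\tau_t,X_t)$ and $P_t=P(\tau_t,X_t)$. Taylor's formula, (5), (6) and $\varepsilon^2P\lesssim1$ give
$$\mathbb E_tV_{t+1}-V_t=-X_t+\tfrac12P_t(\operatorname{Var}_t\xi_t-\nu^2)+O(1+\bar P\,\mathbb E_t\iota_t).$$
By (6) we also have $|P_{t+1}-P_t|\lesssim1$ and $|\mathbb E_tP_{t+1}-P_t|\lesssim\tau_t^{-1/2}+\varepsilon+\mathbb E_t\iota_t$.

Set $\tilde V_t=V_t+\frac12P_t\,b\cdot Q_t$. The increment of the added term cancels the middle term of (4). Therefore
$$\mathbb E_t\tilde V_{t+1}-\tilde V_t=-X_t+O\Big(1+\bar P(\mathbb E_t\iota_t+\delta_t)+(X_t+D_t)(\tau_t^{-1/2}+\varepsilon+\mathbb E_t\iota_t)\Big). \tag{7}$$
The constant in (7) does not depend on $n$.

**Step 4: summing the errors.** Take $\mathsf V=\tilde V_1=V(n+T,0)$ and $\mathsf D=\sum_{t\le T}\mathbb ED_t$. Below, $C_n$ denotes constants that may also depend on $n$. Since $X_{T+1}\le\|Q_{T+1}\|\le NT$ and $U(n,\cdot)\le n$, we have $|\tilde V_{T+1}|\le C_nT$. It remains to sum the error in (7).

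*Terms with $\bar P$.* By (1) and (2),
$$\sum_{t\le T}\mathbb E(\iota_t+\delta_t)=\mathbb EX_{T+1}+\mathbb EW_{T+1}+2\varepsilon T\lesssim\sqrt T+\varepsilon T+\mathbb ED_{T+1}.$$
The process $D$ starts at zero and has bounded increments, so $\mathbb ED_{T+1}^2\lesssim\mathsf D+T$. Also $\bar PD_{T+1}\le n\bar P^2+D_{T+1}^2/n$. These terms therefore total at most $C_nT+C\mathsf D/n$.

*Terms with $X_t$.* We have $X_t\iota_t\lesssim1$ and $\sum_t(\tau_t^{-1/2}+\varepsilon)\lesssim\sqrt T+\varepsilon T$. By (2), these terms total $O(T)$.

*Terms with $D_t$.* The factor $\tau_t^{-1/2}+\varepsilon$ contributes at most $(n^{-1/2}+\varepsilon)\mathsf D$.

For $D_t\iota_t$, cut time into blocks of $n$ rounds. Within a block, $\sum\iota_t$ is at most the largest absolute partial sum of the $\xi_t$ in that block. Its expectation given the start of the block is thus $O(\sqrt n+\varepsilon n)$. Throughout the block, $D_t$ stays within $O(n)$ of its initial value. An incomplete last block contributes $O(nT)$. Hence
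$$\sum_t\mathbb ED_t\iota_t\le C(n^{-1/2}+\varepsilon)\mathsf D+C_nT .$$

The total error is at most $C_nT+C(n^{-1/2}+\varepsilon_0)\mathsf D$. Choosing $n$ large and $\varepsilon_0$ small proves (3). ∎

## C Confidence Set Construction

*Proof of Proposition 2.* (i) There are at most $Kj^4$ exploration rounds up to the end of epoch $j$. In the other rounds, $\rho_t^2\le4K\sum_k\sigma_{t,k}r_k(t)^2$. For each $k$,
$$\sum_{t<2^{j+1}}\sigma_{t,k}r_k(t)^2\le1+4j\sum_{1\le n\le2^{j+1}}\frac1n\lesssim j^2 .$$
This proves the first bound. The second follows by Cauchy–Schwarz.

(ii) In exploration rounds the inequality is trivial, since $h(u_t)\le K$. Otherwise, take a schedule attaining $h(u_t)$, and drop the activities of queues holding fewer than $K$ jobs. The resulting schedule is admissible. Each dropped activity has price below $K/\vartheta_t$, so its value is at least $h(u_t)-K^2/\vartheta_t$. By optimism, this value is at most the index of $\sigma_t$, which is at most $u_t\cdot M\sigma_t+\rho_t$.

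For the last claims, note that $g_j^-\le g$. Evaluate the two minima at $y^1$ and at $(y^1,y^2)$. ∎

## D Proof Ideas for the Upper Bound

When some queue exceeds the cap, the prices $u_t$ perform a noisy descent on $g$. By Lemma 2, they are pulled toward $y$. Queues with $y_i<1$ then hold about $\vartheta_ty_i$ jobs. The remaining workload sits in queues with $y_i=1$, where it takes the fewest jobs.

Near $y$, an inefficient schedule is chosen only when $\rho_t\ge\Delta/4$. As in [1], such mistakes are charged to $\sum_t\rho_t^2$.

We combine these two facts in one potential, which is close to $\|Q_t\|$ and whose increments are essentially at most $\xi_t$ (E.1). This yields a pathwise bound (E.2), which we use twice. First, it shows that the queues are $\tilde O(\sqrt t)$. The activities carrying the load must then have been sampled often, so the cap has the right size (E.3). Second, with this cap, it bounds the excess (E.4).

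## E Upper Bound

### E.1 The Potential

Define the constants
$$d=\min\big(\{\Delta/(2K)\}\cup\{1-y_i:y_i<1\}\big)\le\tfrac12,\qquad d_1=\frac d{\sqrt{2N}},\qquad c_0=\min\Big\{\frac{d_1}8,\frac1{128}\Big\},$$
and the deterministic quantities
$$\beta=\frac{\varepsilon^2}{2\gamma},\qquad\omega_j=j^22^{-j/2},\qquad\Gamma_j=\max\{\gamma,\omega_j\},\qquad\kappa_j=\frac{c_0\Gamma_j}{12K^2}.$$
We have $\varepsilon^2/(2K)\le\beta\le\varepsilon/2$. Since $\omega_j\le5$, we also have $\kappa_j\le1/(2K)$. Considering separately the cases $\varepsilon\le\gamma/2$ and $\varepsilon>\gamma/2$ gives
$$(\gamma-\varepsilon)d_1+\beta/4\ge4c_0\gamma . \tag{8}$$

For $Q\ge0$ and $\theta\ge1$, put $u_i=\min\{1,Q_i/\theta\}$ and
$$\psi(Q,\theta)=\sum_i\Big[\frac\theta2(u_i-y_i)^2+(1-y_i)(Q_i-\theta)_+\Big].$$
Direct computation gives three properties:

- $\nabla_Q\psi=u-y$, and this gradient is $1/\theta$-Lipschitz.
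- $\partial_\theta\psi=\frac12\sum_i(y_i^2-u_i^2)$.
- $|\psi+y\cdot Q-\|Q\||\le N\theta$.

Let $F_j(z)=e^{\kappa_jz}/\kappa_j$ for $z\le0$, and $F_j(z)=1/\kappa_j+z$ for $z\ge0$. For $t$ in epoch $j$, define
$$z_t=\psi(Q_t,\vartheta_t)-\vartheta_td^2/2,\qquad Y_t=W_t+F_j(z_t),\qquad p_t=F_j'(z_t)\in(0,1].$$
Since $z\le F_j(z)\le z_++1/\kappa_j$, we have
$$\|Q_t\|-(N+1)\vartheta_t\le Y_t\le\|Q_t\|+N\vartheta_t+1/\kappa_j . \tag{9}$$
Finally, let $\chi_t=p_t(u_t-y)\cdot(\zeta_t-\mathbb E_t\zeta_t)$, with $\chi_1=p_1=0$. This is a martingale difference, and $|\chi_t|\le2Kp_t$.

**Good events.** View the successive observed outcomes of each activity as an i.i.d. stream. Let $\mathcal E_j$ be the event that the following hold for every $n\le2^{j+1}$:

- In every service stream and every arrival stream, the mean of the first $n$ samples is within $2\sqrt{j/n}$ of its expectation.
- The sums $\sum_{t\le n}(\xi_t+\varepsilon)$ and $\sum_{t\le n}\chi_t$ are at most $20K\sqrt{j2^j}$ in absolute value.

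The Hoeffding and Azuma inequalities, with a union bound, give $\mathbb P(\mathcal E_j^c)\lesssim2^{-10j}$. Let $J$ be the last $j$ for which $\mathcal E_j$ fails, with $J=0$ if there is none. Then $\mathbb E4^J\lesssim1$.

Call round $t$ of epoch $j$ *loaded* if $j>J$ and $\|Q_t\|\ge\max\{C_0,N\vartheta_t\}$, where $C_0$ is a large constant. In a loaded round some queue reaches the cap, so $u_t\in\mathcal U$.

**Lemma 4 (The Cap Is Large Enough).** If $C_0$ is large enough, every loaded round satisfies
$$\vartheta_t\ge\frac{4K^2}\Delta,\qquad\frac{3K^2}{\vartheta_t}\le\frac{c_0\Gamma_j}2,\qquad Ke^{-\kappa_j\vartheta_td^2/4}\le4^{-j}+\frac\beta4 . \tag{10}$$

*Proof.* Let $\ell_0$ be a large constant, and suppose first that $\ell_j\ge\ell_0$. Proposition 2 gives $\hat\gamma_j\le\gamma$, so
$$\vartheta_t\ge\min\{2^{j/2},\ell_j^2/\gamma\}\ge\ell_j^2/\Gamma_j .$$
The first two inequalities follow. The left side of the third is at most $Ke^{-c\ell_j^2}\le4^{-\ell_j}/(8K)$. If $\ell_j=j$, this is at most $4^{-j}$. Otherwise $2^{-\ell_j}\le\hat\varepsilon_j\le\varepsilon$, and it is at most $\varepsilon^2/(8K)\le\beta/4$.

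Now suppose $\ell_j<\ell_0$. Taking $C_0>N2^{\ell_0+1}$ forces $j>\ell_0$. Hence $\gamma\ge\varepsilon\ge\hat\varepsilon_j\ge2^{-\ell_0}$. So $\beta$, $\Gamma_j$ and $\kappa_j$ are bounded below by constants, and $\vartheta_t\ge c\ln(1+C_0)$. Increasing $C_0$ gives (10). ∎

We now define the learning error of a round. Let $\Theta_t$ be the maximum of $\theta_j+1/\Gamma_j$ over the epochs with $2^j\le t$. Set $w_1=0$ and, for $t$ in epoch $j$,
$$w_t=C_1\min\{\rho_t,\rho_t^2/\gamma\}+\omega_j\mathbf 1\{\omega_j>\gamma\}+4^{-j}+C_1(\Theta_{t+1}+j)\mathbf 1\{t+1=2^{j+1}\}.$$

**Lemma 5 (One Round).** If the constant $C_1$ is large enough, every loaded round satisfies
$$Y_{t+1}-Y_t\le(\xi_t+\beta)+(\chi_t-2c_0\gamma p_t-\beta/4)+(w_t-\beta/4).$$

*Proof.* In the last round of an epoch, (9) gives $Y_{t+1}-Y_t\lesssim\Theta_{t+1}+j$. The last term of $w_t$ covers this, because the terms other than $w_t$ are bounded. So assume that $t$ and $t+1$ both lie in epoch $j$.

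*Expansion.* First move $Q_t$ to $Q_{t+1}$ with the cap fixed. Then $\psi$ changes by at most $2K$ in absolute value, and increases by at most $(u_t-y)\cdot\zeta_t+2K^2/\vartheta_t$. Within distance $2K$ of $z_t$, we have $F_j''\le\kappa_jF_j'\le e\kappa_jp_t$ almost everywhere.

Next move the cap. It changes by at most $\varepsilon^2/(8K^2)$, and $Y$ is $N$-Lipschitz in the cap. This adds at most $\beta/4$. Together with (1), we get
$$Y_{t+1}-Y_t\le\xi_t+\delta_t+p_t\big[(u_t-y)\cdot\zeta_t+2K^2/\vartheta_t+6K^2\kappa_j\big]+\beta/4 .$$

Put $e_t=h(u_t)-u_t\cdot M\sigma_t$. From the definitions,
$$(u_t-y)\cdot\mathbb E_t\zeta_t=\varepsilon-g(u_t)+e_t-\delta_t .$$
Lemma 2, Proposition 2 and (10) now yield
$$Y_{t+1}-Y_t\le\xi_t+\chi_t+\frac\beta4+(1-p_t)\delta_t-p_t(\gamma-\varepsilon)\|u_t-y\|_\infty+p_t(\rho_t+c_0\Gamma_j). \tag{11}$$
We bound the last three terms in turn.

*A wrong schedule implies a large radius.* If $p_t<1$, then $\psi(Q_t,\vartheta_t)<\vartheta_td^2/2$, so $\|u_t-y\|_\infty<d$. For any efficient $\sigma^\star$,
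$$\delta_t=y\cdot M(\sigma^\star-\sigma_t)\le e_t+K\|u_t-y\|_\infty\le\rho_t+3\Delta/4 .$$
Hence $\delta_t>0$ forces $\rho_t\ge\Delta/4$. In all cases,
$$(1-p_t)\delta_t\lesssim\rho_t^2\lesssim\min\{\rho_t,\rho_t^2/\gamma\}.$$

*The pull toward $y$.* We claim that
$$-p_t(\gamma-\varepsilon)\|u_t-y\|_\infty\le-4c_0\gamma p_t+4^{-j}+\beta/4 .$$
If $\psi(Q_t,\vartheta_t)<\vartheta_td^2/4$, then $p_t\le e^{-\kappa_j\vartheta_td^2/4}$. The claim follows from (10), since $4c_0\gamma\le K$.

Otherwise there are two possibilities. Either some queue with $y_i<1$ exceeds the cap, and then $u_{t,i}-y_i\ge d$. Or $\psi=\frac{\vartheta_t}2\|u_t-y\|_2^2$, and then $\|u_t-y\|_2^2\ge d^2/2$. In both cases $\|u_t-y\|_\infty\ge d_1$, and the claim follows from (8).

*Estimation error.* We have $\rho_t\le c_0\gamma+c_0^{-1}\min\{\rho_t,\rho_t^2/\gamma\}$ and $\Gamma_j\le\gamma+\omega_j\mathbf 1\{\omega_j>\gamma\}$.

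Substituting these three bounds into (11) proves the lemma. ∎

### E.2 A Pathwise Bound

For $t\ge2$, let
$$B_t=\mathsf{Lin}_t[\xi+\beta]+\mathsf{Lin}_t[\chi-2c_0\gamma p-\beta/4]+\mathsf{Lin}_t[w-\beta/4]+C_2(2^J+\Theta_t).$$

**Lemma 6.** If the constant $C_2$ is large enough, then $\|Q_t\|\le B_t+\ln(1+B_t)$ for all $t\ge2$.

*Proof.* In any round $s$ of epoch $j$,
$$(N+1)\vartheta_s\le(N+1)\theta_j+\tfrac12\ln(1+\|Q_s\|). \tag{12}$$
If $s$ is not loaded, then $j\le J$, or $\|Q_s\|<C_0$, or $\|Q_s\|<N\vartheta_s$. Using (12) in the last case, we get $\|Q_s\|\lesssim2^J+\Theta_s$. This proves the lemma when $t$ is not loaded.

Otherwise, let $s$ be the last round before $t$ that is not loaded. It exists, because round 2 is not loaded. By (9) and (12), $Y_{s+1}\lesssim2^J+\Theta_t$. Sum Lemma 5 over the rounds $s+1,\dots,t-1$, and apply (9) and (12) at time $t$. This gives
$$\|Q_t\|\le B_t+\tfrac12\ln(1+\|Q_t\|).$$
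Hence $\|Q_t\|\le2B_t$. Substitute this into the logarithm to conclude. ∎

### E.3 Free Exploration and the Size of the Cap

Fix $T$, and let $L=\ln(e+\min\{T,1/\varepsilon\})$.

**Lemma 7.** For $2\le t\le T$, we have $\Theta_t\lesssim2^J+L^3/\gamma$.

*Proof.* Since $1/\Gamma_j\le1/\gamma$, it suffices to bound $\theta_j$ when $2^j\le T$. Since $\theta_j\le2^{j/2}$, we may assume that $j>2J$ and that $j$ exceeds a large constant. In this proof, $t=2^j$.

*Step 1: the load has been served.* On $\mathcal E_j$, the first two terms of $B_t$ are $O(\sqrt{j2^j})$, because $\beta\le\varepsilon$. We have $\Theta_t\lesssim2^{j/2}$ and $2^J\le2^{j/2}$. By Proposition 2(i), $\sum_{r<t}w_r\lesssim j^22^{j/2}$. Lemma 6 thus gives $\|Q_t\|/t\lesssim\omega_j$.

Let $\bar x\in\operatorname{conv}\Sigma$ be the average schedule so far, so that $\bar x_k=n_k(t)/(t-1)$. Then $\bar x_kr_k(t)\lesssim\sqrt{j/t}$. Since $Q_t$ equals arrivals minus departures,
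$$\|\lambda-M\bar x\|+\sum_k\bar x_kr_k(t)\lesssim\omega_j . \tag{13}$$

*Step 2: every activity has been tried.* Suppose $n_k(t)<(j-1)^4$. Then every round of epoch $j-1$ in which queue $i(k)$ is nonempty is an exploration round. A queue is nonempty in the round after an arrival. So this queue received at most $Kj^4+1$ jobs during that epoch.

On $\mathcal E_j$, however, it received at least $\lambda_02^{j-1}-C\sqrt{j2^j}$ jobs. This is a contradiction for large $j$. Hence $r_k(t)\lesssim j^{-3/2}$ for all $k$.

*Step 3: the pessimistic slack is accurate.* Take any $z$ with $\lambda+z\in\Lambda$. By Fact 1 and (13), there is $x\in\operatorname{conv}\Sigma$ with $Mx\ge\lambda+z$ and $\|x-\bar x\|\lesssim\|z\|+\omega_j$. For $u\in\mathcal U$, using (13) again,
$$g_j^-(u)\ge u\cdot(Mx-\lambda)-2\sum_kx_kr_k(t)-C\omega_j\ge u\cdot z-Cj^{-3/2}\|z\|-C\omega_j . \tag{14}$$

First take $z=(\varepsilon/N)\mathbf 1$. Then (14) gives $\hat\varepsilon_j\ge c\varepsilon-C\omega_j$. So either $\hat\varepsilon_j\gtrsim\varepsilon$, or $\omega_j\gtrsim\varepsilon$ and hence $j\lesssim\ln(e+1/\varepsilon)$. As $\ell_j\le j\le\log_2T$, both cases give $\ell_j\lesssim L$.

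Next, consider a pair in the definition of $\hat\gamma_j$. One of its members, say $u$, has $\|u-y\|_\infty\ge1/(2\ell_j)$. For every real $\alpha$,
$$\|u-y\|_\infty\le2\|u-\alpha y\|_\infty .$$
Indeed, $|1-\alpha|\le\|u-\alpha y\|_\infty$ if $\alpha\ge0$, and $\|u-\alpha y\|_\infty\ge1$ if $\alpha<0$.

By duality of norms, there is $z$ with $y\cdot z=0$, $\|z\|\le\gamma$ and $u\cdot z\ge\gamma/(4\ell_j)$. Adding $z$ to $\lambda$ leaves the first slack unchanged and lowers the others by at most $\gamma$. So $\lambda+z\in\Lambda$. Since $\ell_j\le j$ and $j$ is large, (14) gives
$$\hat\gamma_j\ge c\gamma/\ell_j-C\omega_j .$$

If $C\omega_j\le c\gamma/(2\ell_j)$, then $\theta_j\lesssim\ell_j^3/\gamma\lesssim L^3/\gamma$. Otherwise $2^{j/2}\lesssim j^3/\gamma$, which forces $j\lesssim\ln(e+1/\gamma)$. Since $\gamma\ge\varepsilon$ and $j\le\log_2T$, we get $j\lesssim L$. Again $\theta_j\le2^{j/2}\lesssim L^3/\gamma$. ∎

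### E.4 Proof of Theorem 1

We have $D_1=0$. For $t\ge2$, Lemma 6 and $B_t\ge X_t$ give
$$D_t\le2(B_t-X_t)+\ln(1+X_t).$$
By (2) and Jensen's inequality, $\mathbb E\ln(1+X_t)\lesssim L$. By Lemma 7, $\mathbb E(2^J+\Theta_t)\lesssim L^3/\gamma$. Three terms of $B_t-X_t$ remain.

**The added drift.** If $\varepsilon=0$, then $\beta=0$ and this term vanishes. Otherwise, note that $a\mapsto\mathsf{Lin}_t[\xi+a]$ is convex and $\beta=\frac\varepsilon\gamma\cdot\frac\varepsilon2$. By Lemma 3,
$$\mathbb E\big[\mathsf{Lin}_t[\xi+\beta]-X_t\big]\le\frac\varepsilon\gamma\,\mathbb E\,\mathsf{Lin}_t[\xi+\varepsilon/2]\lesssim\frac1\gamma .$$

**The price fluctuations.** Let $\kappa=c_0\gamma/K^2$. By Hoeffding's lemma,
$$\mathbb E_te^{\kappa(\chi_t-2c_0\gamma p_t)}\le e^{2K^2\kappa^2p_t^2-2c_0\gamma\kappa p_t}\le1 .$$
Bounding the maximum in $\mathsf{Lin}$ by a sum gives
$$\mathbb E\exp\big(\kappa\,\mathsf{Lin}_t[\chi-2c_0\gamma p-\beta/4]\big)\le\sum_{n=0}^{t-1}e^{-\kappa\beta n/4}\le\min\{T,\ 1+C/\varepsilon^2\}.$$
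By Jensen's inequality, this term has expectation $O(L/\gamma)$.

**The learning errors.** Let $I=\sum_{t<T}w_t$ and $L_T=\ln(e+T)\ge L$. We bound the four parts of $I$.

- The radii contribute $O(L_T^4/\gamma)$, by Proposition 2(i).
- The second part is at most the sum of $j^22^{j/2}$ over the epochs with $2^j\le T$ and $2^{j/2}<j^2/\gamma$. It is dominated by its last term, which is $O(L_T^4/\gamma)$.
- The third part is $O(1)$.
- The epoch changes contribute $O\big(L_T(2^J+L^3/\gamma+L_T)\big)$, by Lemma 7.

Thus $I\lesssim2^JL_T^4/\gamma$.

The process $\mathsf{Lin}_t[w-\beta/4]$ is at most $I$ for $t\le T$. It receives total input $I$, and loses $\beta/4$ in each step after which it is positive. So it is positive in at most $4I/\beta$ rounds. Since $\mathbb E4^J\lesssim1$,
$$\frac1T\sum_{t\le T}\mathbb E\,\mathsf{Lin}_t[w-\beta/4]\le\mathbb E\min\Big\{I,\frac{4I^2}{\beta T}\Big\}\lesssim\frac1\gamma\min\Big\{L_T^4,\ \frac{L_T^8}{\varepsilon^2T}\Big\}.$$
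These two bounds parallel the two stages of the analysis in [2].

If $T\le(e+1/\varepsilon)^4$, then $L_T\lesssim L$, and the minimum is $O(L^4)$. Otherwise $\varepsilon^2T\ge\sqrt T$, and the minimum is $O(1)$.

Altogether $\frac1T\sum_{t\le T}\mathbb ED_t\lesssim L^4/\gamma$. Proposition 1 completes the proof. ∎

## F Lower Bound

*Proof of Theorem 2.* Here $y=(\frac12,1)$, so $\|Q_t\|=W_t+Q_{t,1}/2$. The efficient schedules are $\{1,2\}$ and $\{1,3\}$. All others have waste at least $1/8$.

Let $n=\lfloor\gamma^{-2}\rfloor$. We will choose small constants $a,\alpha,\eta\in(0,1)$ in this order, and then take $\gamma_0$ small. The constants $C$ below are absolute. Suppose, for a contradiction, that $\mathcal R_T(\pi)\le\eta\sqrt n$ for all $T\le2n$.

**1. A reference policy.** Let $\pi_0$ use activities 1 and 2 whenever their queues are nonempty. Each queue is then a reflected walk with drift at most $2\gamma$. By Doob's inequality, from any state, the expected total queue length grows by at most $C(\sqrt H+\gamma H)\le C\sqrt H$ in $H\le2n$ rounds. Comparing $\pi$ with $\pi_0$ gives
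$$\sum_{t\le2n}\mathbb E^\pi\|Q_t\|\le Cn^{3/2}. \tag{15}$$

**2. Short horizons force queue 1 to be short.** Let $H=\lceil\alpha n\rceil$. Fix $s\le n$, and let $\mathcal G_s=\{Q_{s,1}\le n^{2/3}\}$.

Define a competitor $\pi'$, with queues $Q'$, as follows. It copies $\pi$ before round $s$, and keeps copying it if $\mathcal G_s$ fails. On $\mathcal G_s$, it plays $\{1,3\}$ until the first round $\tau\ge s$ with $Q'_{\tau,1}\le1$, and then follows $\pi_0$.

Condition on the history before round $s$, on the event $\mathcal G_s$. Until $\tau$, the competitor wastes nothing, so its workload is a supermartingale. During that time queue 1 has drift at most $-1/4$. The drifts of $Q'_{t,1}$ and of its square give
$$\mathbb E(\tau-s)\le Cn^{2/3},\qquad\mathbb E\sum_{s\le t<\tau}Q'_{t,1}\le Cn^{4/3}.$$
Using the growth bound for $\pi_0$ after $\tau$, the conditional cost of $\pi'$ over the rounds $s,\dots,s+H-1$ is at most
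$$HW_s+C(H^{3/2}+n^{4/3}).$$

Under $\pi$, by (1), the conditional expected workload in each of these rounds is at least $W_s-\varepsilon H\ge W_s-\sqrt H$. Comparing the two policies at horizon $s+H-1\le2n$ gives
$$\sum_{t=s}^{s+H-1}\mathbb E^\pi[Q_{t,1}\mathbf 1_{\mathcal G_s}]\le C(\eta n^{3/2}+H^{3/2}+n^{4/3}).$$

By (15), $\sum_{s\le n}\mathbb P(\mathcal G_s^c)\le Cn^{5/6}$. Sum the last display over $s\le n$. Every $t\in[H,n]$ is counted $H$ times, so Markov's inequality gives
$$\frac1n\sum_{t\le n}\mathbb P^\pi\Big(Q_{t,1}>\frac{a\sqrt n}2\Big)\le\frac Hn+Cn^{-1/6}+\frac Ca\Big(\frac\eta\alpha+\sqrt\alpha+\frac{n^{-1/6}}\alpha\Big)\le\frac12 . \tag{16}$$
Given $a$, the last inequality holds by taking $\alpha$ small, then $\eta$ small, then $n$ large.

**3. A short queue 1 forces waste.** Let $f(q)=(a\sqrt n-q)_+^2$. This function is convex, and $-2a\sqrt n\le f'\le0$ for $q\ge0$.

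Both efficient schedules contain activity 1, so $\mathbb E_t\zeta_{t,1}\le2\gamma+8\delta_t$. If $Q_{t,1}\le a\sqrt n/2$ and $n$ is large, then $f$ is quadratic over the range of the next step. Moreover $\mathbb E_t\zeta_{t,1}^2\ge\operatorname{Var}A_{t,1}\ge3/16$. Therefore
$$\mathbb E_tf(Q_{t+1,1})-f(Q_{t,1})\ge\tfrac3{16}\mathbf 1\{Q_{t,1}\le a\sqrt n/2\}-2a\sqrt n\,(2\gamma+8\delta_t).$$

Take expectations and sum over $t\le n$. The left side is at most zero, because $f$ is largest at $Q_{1,1}=0$. Using (16), $\gamma\sqrt n\le1$ and $a\le1/128$, we obtain
$$\sum_{t\le n}\mathbb E^\pi\delta_t\ge\frac{\sqrt n}{256a}.$$

**4. Conclusion.** By (1), for $n<t\le2n$,
$$\mathbb E^\pi\|Q_t\|\ge\mathbb E^\pi W_t\ge\frac{\sqrt n}{256a}-2\varepsilon n\ge\Big(\frac1{256a}-2\Big)\sqrt n .$$
For a small enough absolute constant $a$, this contradicts (15). Hence $\mathrm{TCLQ}(\pi)>\eta\sqrt n\ge\eta/(2\gamma)$. ∎
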